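# Consistency of the Stepwise Choice of Covariates: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies (2016) selects covariates by comparing them with Gaussian noise and states a theorem on the consistency of this procedure. That theorem is false as stated, whatever the values of its two constants. This paper gives a short proof of a corrected theorem, which also contains the later consistency theorems of Davies and Dümbgen (2022). The proof rests on one observation: the event that the procedure would stop at the true model also controls the irrelevant covariates at every earlier step. It needs no expansion of beta quantiles and no extreme value theory. Three examples show that the corrections cannot be dropped.

## 1 Introduction

Let $x_1,\dots,x_q\in\mathbb R^n$ be fixed covariates and suppose that

$$Y=\mu+\varepsilon,\qquad \mu=\sum_{j=1}^k\beta_jx_j,\qquad \varepsilon\sim N(0,\sigma^2I_n),\quad\sigma>0. \tag{1}$$

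The covariates in $S_*=\{1,\dots,k\}$ will be called active and the others inactive. All quantities may depend on $n$, with $1\le k<q$ and $k=o(n)$.

The procedure of Davies (2016) starts from the empty set. Suppose the current set $S$ has $s$ elements and sum of squared residuals $ss_0$, and that the best further covariate lowers this sum to $ss_{01}$. This covariate receives the $p$-value

$$1-F_s(1-ss_{01}/ss_0)^{q-s}, \tag{2}$$

where $F_s$ is the beta distribution function with parameters $1/2$ and $(n-s-1)/2$. It is included if (2) is at most $\alpha$. Otherwise the procedure stops and returns $\hat S=S$. Consistency means that $\mathbf P(\hat S=S_*)\to1$.

Let $Q_S$ be the projection onto the orthogonal complement of the $x_j$, $j\in S$. For $S\subseteq S_*$ and $\nu\notin S$ define $r(S,\nu)\ge0$ by

$$r(S,\nu)^2=n\left(1-\frac{\|Q_{S\cup\{\nu\}}\mu\|^2+n\sigma^2}{\|Q_S\mu\|^2+n\sigma^2}\right). \tag{3}$$

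This is $n(1-ssa_{01}/ssa_0)$ in the notation of Davies (2016). The main theorem of that paper, its Theorem 3.1, asserts the following.

> **(D)** Let $\alpha\to0$ with $\log(1/\alpha)=o(\log q)$. The procedure is consistent if there are constants $\tau>2$ and $\tau'<2$ such that, for large $n$,
>
> (i) every $S\subsetneq S_*$ admits a $j\in S_*\setminus S$ with $r(S,j)^2>\tau\log q$;
>
> (ii) $r(S,\nu)^2<\tau'\log q$ for all $S\subseteq S_*$ and all $\nu>k$.

The argument given there replaces each observed reduction in the sum of squares by its deterministic counterpart (3). But the largest error in this replacement, taken over the covariates, can be as large as the threshold itself. Section 4 shows that **(D) is false**, so it has no proof at its stated strength.

What is proved here implies that (D) becomes true on adding the condition

$$\sqrt\tau-\sqrt{\tau'}>\sqrt2+2\limsup_{n\to\infty}\sqrt{k/\log q}. \tag{4}$$

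The constant $\sqrt2$ cannot be lowered, and the last term is necessary up to a constant factor.

The closest earlier results are Theorems 4 and 5 of Davies and Dümbgen (2022). The form of condition (8) below, including both choices of $w$, is theirs. So is the union bound (10), which is their Theorem 3. Their asymptotic theory uses a second order expansion of the beta quantile and the extreme value limit for Gaussian maxima (Lemmas 9 and 8 of the 2019 version). Here a one-line inequality replaces the first, and a second use of the stopping event replaces the second. This also removes their assumption $(\log q)^2/n\to0$ from the consistency statement.

No novelty is claimed for splitting the noise along the span of the active covariates. The same holds for the induction over subsets of $S_*$, which is standard for greedy algorithms (Tropp, 2004; Cai and Wang, 2011). Union bounds for beta distributed residual ratios also occur in Kallummil and Kalyani (2018).

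Section 2 bounds the stopping threshold. Section 3 proves the corrected theorem and derives the earlier results from it. Section 4 contains the counterexamples. Two arguments which the consistency proof does not use are placed in the appendix.

## 2 Stepwise regression

### 2.1 Least squares scores

Put $u_{S,\nu}=Q_Sx_\nu/\|Q_Sx_\nu\|$, with $u_{S,\nu}=0$ if $Q_Sx_\nu=0$. Adding $x_\nu$ to $S$ reduces $\|Q_SY\|^2$ by $(u_{S,\nu}^TY)^2$. We call $|u_{S,\nu}^TY|$ the *score* of $x_\nu$ at $S$. It does not depend on how the covariates are scaled. The covariate with the largest score is included exactly when

$$|u_{S,\nu}^TY|\ge c_s\|Q_SY\|,\qquad\text{where } c_s>0,\quad F_s(c_s^2)=(1-\alpha)^{1/(q-s)}. \tag{5}$$

In the same notation (3) reads

$$r(S,\nu)=|u_{S,\nu}^T\mu|/\sigma_S,\qquad \sigma_S^2=\sigma^2+\|Q_S\mu\|^2/n.$$

If $Z$ is standard Gaussian in a space of dimension $n-s$ and $v$ is a fixed unit vector of that space, then

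$$(v^TZ)^2/\|Z\|^2\ \text{ has distribution function } F_s. \tag{6}$$

Indeed, in an orthonormal basis starting with $v$ the ratio is $Z_1^2/(Z_1^2+\dots+Z_{n-s}^2)$. Taking for $v$ the direction of the residual and for $Z$ a projected Gaussian covariate gives Dümbgen's derivation of (2) (see Davies, 2016). We shall use (6) with these roles exchanged, a symmetry discussed by Whittaker (2025).

### 2.2 The threshold

Let $s\le k\le n-2$ and $b=(n-s-1)/2$. The substitution $u=x+(1-x)v$, for which $u\ge v$, gives

$$\int_x^1u^{-1/2}(1-u)^{b-1}du\le(1-x)^b\int_0^1v^{-1/2}(1-v)^{b-1}dv .$$

Thus $1-F_s(x)\le e^{-bx}$. As $1-F_s(c_s^2)=1-(1-\alpha)^{1/(q-s)}\ge\alpha/q$, it follows that

$$c_s\le c:=\sqrt{\frac{2\log(q/\alpha)}{n-k-1}},\qquad s=0,\dots,k. \tag{7}$$

## 3 Consistency

### 3.1 The corrected theorem

The lead of the best active covariate over the inactive ones is measured by

$$\Delta=\min_{S\subsetneq S_*}\Big(\max_{j\in S_*\setminus S}r(S,j)-\max_{\nu>k}r(S,\nu)\Big).$$

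If $\Delta>0$ the active covariates are linearly independent, as the sets $S=S_*\setminus\{j\}$ show.

**Theorem 3.1.** *In the model (1) let $k=o(n)$, $q\to\infty$ and $\log(1/\alpha)=o(\log q)$. Suppose that for some $\tau_0>2$ and all large $n$*

$$\Delta\ge\sqrt{\tau_0\log q}+w, \tag{8}$$

*where $w=2\sqrt k$. If all covariates are orthogonal, $w=\sqrt{2\log k}$ may be used instead. Then*

$$\mathbf P(\hat S\ne S_*)\le-\log(1-\alpha)+o(1).$$

*In particular the procedure is consistent if $\alpha\to0$.*

*Proof.* By scaling we may take $\sigma=1$, so that $\sigma_S\ge1$. Write $Q=Q_{S_*}$, $\varepsilon_2=Q\varepsilon=QY$ and $\varepsilon_1=\varepsilon-\varepsilon_2$. The event that the procedure would stop at $S_*$ is

$$T=\big\{\,|u_{S_*,\nu}^T\varepsilon_2|<c_k\|\varepsilon_2\|\ \text{ for all }\nu>k\,\big\}. \tag{9}$$

By (5), (6) and the union bound,

$$\mathbf P(T^c)\le(q-k)\big(1-(1-\alpha)^{1/(q-k)}\big)\le-\log(1-\alpha). \tag{10}$$

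Suppose $T$ occurs, and let $S\subsetneq S_*$ and $\nu>k$. Since $QQ_S=Q$, the vector $Qu_{S,\nu}$ is a multiple of $u_{S_*,\nu}$ of length at most one. Hence

$$|u_{S,\nu}^T\varepsilon_2|\le c\|\varepsilon_2\|\le c\|Q_SY\|.$$

With $B_S=\max_{\nu>k}|u_{S,\nu}^T\mu|$, every inactive score at $S$ is therefore at most

$$B_S+\|\varepsilon_1\|+c\|Q_SY\|. \tag{11}$$

By (7), so is the threshold in (5). For active $j$ we have $u_{S,j}^T\varepsilon_2=0$, so the largest active score is at least

$$B_S+\sigma_S\Delta-\|\varepsilon_1\|. \tag{12}$$

As $Q_S\mu$ is orthogonal to $\varepsilon_2$,

$$\|Q_SY\|\le\sqrt{\|Q_S\mu\|^2+\|\varepsilon_2\|^2}+\|\varepsilon_1\|\le\sigma_SH,\qquad H:=\max(\sqrt n,\|\varepsilon_2\|)+\|\varepsilon_1\|.$$

Thus (12) exceeds (11), simultaneously for all $S\subsetneq S_*$, provided that

$$\Delta>2\|\varepsilon_1\|+cH. \tag{13}$$

If $T$ and (13) both hold, each step includes an active covariate until $S_*$ is reached, and there the procedure stops.

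It remains to show that (13) has probability tending to one. The variables $\|\varepsilon_1\|^2$ and $\|\varepsilon_2\|^2$ are chi-squared with $k$ and $n-k$ degrees of freedom. Chebyshev's inequality gives $\|\varepsilon_1\|=\sqrt k+O_P(1)$ and $H=(1+o_P(1))\sqrt n$. By (7) the right side of (13) is

$$2\sqrt k+(1+o_P(1))\sqrt{2\log q},$$

and (8) gives the claim. Hence

$$\mathbf P(\hat S\ne S_*)\le\mathbf P(T^c)+o(1), \tag{14}$$

which with (10) proves the general case.

For orthogonal covariates $u_{S,\nu}=x_\nu/\|x_\nu\|$. The term $\|\varepsilon_1\|$ can then be deleted from (11), and in (12) it can be replaced by $W=\max_{j\le k}|x_j^T\varepsilon|/\|x_j\|$. So $W$ replaces $2\|\varepsilon_1\|$ in (13). The union bound $\mathbf P(W>\sqrt{2\log k}+t)\le2e^{-t^2/2}$, $t>0$, completes the proof. ∎

### 3.2 Relation to the earlier statements

**Corollary 3.2.** *Under the assumptions of (D) the procedure is consistent if (4) holds. For orthogonal covariates it suffices that*

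$$\sqrt\tau>\sqrt2\Big(1+\limsup_{n\to\infty}\sqrt{\log k/\log q}\Big). \tag{15}$$

*Proof.* The assumptions on $\alpha$ force $q\to\infty$. Conditions (i) and (ii) give $\Delta>(\sqrt\tau-\sqrt{\tau'})\sqrt{\log q}$. In the orthogonal case $r(S,\nu)=0$ for $\nu>k$, so $\Delta>\sqrt{\tau\log q}$. In both cases (8) follows. ∎

For example, (D) is correct for arbitrary covariates if $k=o(\log q)$ and $\tau\ge8$. It is correct with its original constants for orthogonal covariates if $\log k=o(\log q)$.

Theorem 4 of Davies and Dümbgen (2022) assumes that $\min(n,q)/k\to\infty$, that $(\log q)^2/n\to0$, and that for some $\tau_0>2$

$$\frac{|u_{S,j}^T\mu|-|u_{S,\nu}^T\mu|}{\sigma_\emptyset}\ge\sqrt{\tau_0\log q}+2\sqrt k$$

for all $S\subsetneq S_*$, $j\in S_*\setminus S$ and $\nu>k$. Since $\sigma_S\le\sigma_\emptyset$, this implies (8), which needs only one $j$ for each $S$. Their Theorem 5 is the orthogonal version, with $q/k\to\infty$ and $\sqrt{2\log k}$ in place of $2\sqrt k$. It implies (8) in the same way, and there $q\le n$ gives the other growth conditions.

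Both theorems conclude, for fixed $\alpha$, that

$$\mathbf P(S_*\subseteq\hat S)\to1,\qquad \mathbf P(S_*\subsetneq\hat S)\le\alpha+o(1).$$

The first conclusion follows from Theorem 3.1 at the level $1/\log q$, because lowering the level only stops the same sequence of inclusions earlier. The second follows from (14) and the following refinement of (10), proved in the appendix:

$$\mathbf P(T^c)\le\alpha+o(1)\quad\text{if $\alpha$ is fixed and }(\log q)^2/n\to0. \tag{16}$$

## 4 Counterexamples

Throughout this section $\sigma=1$ and $\ell=\sqrt{\log q}$. We use the standard fact that the maximum of $N$ independent standard Gaussian variables, or of their absolute values, is $(1+o_P(1))\sqrt{2\log N}$. In each example an inactive covariate outscores the remaining active ones before $S_*$ is reached. The failure therefore occurs for every $\alpha$, and indeed for every stopping rule.

### 4.1 Orthogonal covariates

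Let $q=n$, let $x_\nu=e_\nu$ be the coordinate vectors, and put

$$k=\lfloor n^\gamma\rfloor,\qquad \mu=a\ell\sum_{j\le k}e_j,\qquad 0<\gamma<1,\quad \sqrt2<a<\sqrt2(1+\sqrt\gamma).$$

Then $\sigma_S\to1$ uniformly in $S$. So (i) holds for every $\tau<a^2$, and (ii) holds for every $\tau'>0$.

At every step the scores are the $|Y_\nu|$. The smallest active score is $(a-\sqrt{2\gamma}+o_P(1))\ell$, while the largest inactive score is $(\sqrt2+o_P(1))\ell$. Hence $\mathbf P(\hat S=S_*)\to0$.

The values $\gamma=1/2$, $a=2$, $\tau=3$, $\tau'=1$ already refute (D). The example also shows that the bound in (15) cannot be lowered. This bound is the known boundary for exact recovery (see Genovese et al., 2012).

### 4.2 A fixed number of active covariates

Let $\tau>2$ and $0<\tau'<2$ satisfy $\sqrt\tau-\sqrt{\tau'}<\sqrt2$. Choose $a>\sqrt\tau$ and $0<b<\sqrt{\tau'}$ with $a-b<\sqrt2$. Fix $k$ so large that

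$$b+\theta\sqrt2>a,\qquad \theta:=\sqrt{1-b^2/(a^2k)}.$$

With $q=n$ put

$$x_j=e_j\ \ (j\le k),\qquad x_\nu=\frac b{ak}\sum_{j\le k}e_j+\theta e_\nu\ \ (\nu>k),\qquad \mu=a\ell\sum_{j\le k}e_j .$$

Condition (i) holds as before. If $S$ omits $t\ge1$ active covariates and $\nu>k$, then

$$x_\nu^TQ_S\mu=b\ell\,t/k,\qquad \|Q_Sx_\nu\|^2=\theta^2+(1-\theta^2)t/k\ge t/k.$$

Thus $r(S,\nu)\le b\ell$. As $r(S_*,\nu)=0$, condition (ii) holds.

At the first step the active scores are $(a+o_P(1))\ell$ and the largest inactive score is $(b+\theta\sqrt2+o_P(1))\ell$. Again $\mathbf P(\hat S=S_*)\to0$. So the constant $\sqrt2$ in (4) is best possible. With $a=2$ and $b=6/5$ the example works even for $k=1$.

### 4.3 Many correlated active covariates

One might still hope to rescue (D) by taking $\tau$ very large and $\tau'$ very small. The next result excludes this.

**Theorem 4.1.** *There is a sequence of models (1) with $k=o(n)$, $q\to\infty$ and $k/\log q\to\infty$ such that*

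$$r(S,\nu)=0\ \ (S\subseteq S_*,\ \nu>k),\qquad \Delta\ge\sqrt k/5,\qquad \mathbf P(\hat S=S_*)\to0 .$$

These models satisfy (i) and (ii) for every $\tau$ and every $\tau'>0$. They also show that $2\sqrt k$ in (8) cannot be replaced by $\sqrt k/6$. The best constant is not determined here.

The proof is in the appendix, and in it $n$ is much larger than $q$. The procedure is made to choose about $k/2$ times between two almost identical covariates. Each choice records the sign of one noise coordinate. Together the choices shift a later score by an amount of order $\sqrt k$, which cancels its signal.

## 5 Appendix

**Proof of (16).** We use the inequality of Šidák (1967): a centred Gaussian vector $(X_1,\dots,X_N)$ with any covariance matrix satisfies $\mathbf P(\max_i|X_i|<x)\ge\prod_i\mathbf P(|X_i|<x)$ for $x>0$.

Take $\sigma=1$ and put $N=q-k$, $n_0=n-k$ and $p=1-(1-\alpha)^{1/N}$. Let $G(x)=\mathbf P(|Z|\ge x)$ for $Z\sim N(0,1)$. On $[0,\infty)$ this function is convex and decreasing. With $R^2\sim\chi^2_{n_0-1}$, (5), (6) and Jensen's inequality give

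$$p=\mathbf E\,G\Big(c_kR\big/\sqrt{1-c_k^2}\Big)\ge G(t),\qquad t:=c_k\sqrt{n_0/(1-c_k^2)}.$$

Fix $L>0$ and put $t'=c_k(\sqrt{n_0}-L)$. By (7),

$$(1+t)(t-t')=O\big((\log q)^2/n+\log q/\sqrt n\big)\to0 .$$

The standard Mills ratio bound $-G'(x)/G(x)\le1+x$ now yields $G(t')\le(1+o(1))p$. By the inequalities of Chebyshev and Šidák,

$$\mathbf P(T^c)\le\mathbf P(\|\varepsilon_2\|<\sqrt{n_0}-L)+1-(1-G(t'))^N\le 2/L^2+\alpha+o(Np).$$

Since $Np\le-\log(1-\alpha)$ and $L$ is arbitrary, (16) follows. ∎

**Proof of Theorem 4.1.** Let $m$ be large, $k=2m+2$, $q=m^2$, $\ell=\sqrt{\log q}$ and $\sigma=1$. Take $q$ orthonormal vectors. Call $k$ of them $e_1,\dots,e_m,f_1,\dots,f_m,g,h$, and use the others as the inactive covariates. The active covariates are the $2m+1$ *basic* covariates

$$x_{i,\pm}=e_i\pm\eta f_i\quad(i\le m),\qquad z=\sum_{i=1}^me_i+\eta\sqrt m\,g,$$

together with $z'=z+\delta(h+v)$, where $v$ is the sum of the basic covariates. For $\eta,\delta>0$ they form a basis of the span of the $e_i,f_i,g,h$. Put

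$$\mu=m\sum_{i=1}^m5^ie_i+\kappa g+Mh,\qquad \kappa=\sqrt{2m/\pi}-\ell .$$

For each $m$ we choose first $\eta$ small, then $M$ large, then $\delta$ small. Clearly $r(S,\nu)=0$ for $\nu>k$, and the inactive scores do not depend on $S\subseteq S_*$.

Suppose $S\subset S_*$ contains neither $z$ nor $z'$. Let $I_0$ index the pairs $x_{i,\pm}$ with no member in $S$. Let $I_1$ index those with exactly one member in $S$, say $x_{i,\omega_i}$. Projecting in each plane spanned by $e_i,f_i$ gives, as $\eta\to0$,

$$Q_Sz=\sum_{i\in I_0}e_i+\eta\Big(\sqrt m\,g-\sum_{i\in I_1}\omega_if_i\Big)+O(\eta^2). \tag{17}$$

*The path.* Put

$$y_i=e_i^TY,\qquad \xi_i=f_i^TY,\qquad \omega_i=\operatorname{sign}\xi_i,\qquad d=\sqrt m\,g-\sum_{i=1}^m\omega_if_i.$$

Since $\sum_i|\xi_i|=m\sqrt{2/\pi}+O_P(\sqrt m)$, we have $d^TY/\|d\|=-\ell/\sqrt2+O_P(1)$. The following conditions therefore define an event $E$ which does not depend on $\eta,M,\delta$, and whose probability tends to one as $m\to\infty$:

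- $y_1>m$, and $y_{i+1}>4y_i$ for $i<m$;
- $0<|\xi_i|<1.2\,\ell$ for all $i$, and $-\ell<d^TY/\|d\|<0$;
- some inactive score exceeds $1.3\,\ell$.

Fix an outcome in $E$ and put $A_t=\{x_{i,\omega_i}:i>t\}$, so that $A_m=\emptyset$. We claim that for $t\ge1$ and small $\eta$, the covariate $x_{t,\omega_t}$ has a strictly larger score at $A_t$ than every other basic covariate.

Its score is $(y_t+\eta|\xi_t|)/\sqrt{1+\eta^2}$, which exceeds that of its partner and tends to $y_t$. The scores of the other pair members tend to $y_i$ for $i<t$ and to $|\xi_i|$ for $i>t$. These limits are smaller than $y_t$. If $t\ge2$, then by (17) the score of $z$ tends to

$$(y_1+\dots+y_t)/\sqrt t<4y_t/(3\sqrt2)<y_t.$$

If $t=1$, then $Q_{A_1}z=x_{1,\omega_1}+\eta d+O(\eta^2)$ has length $1+O(\eta^2)$. The score of $z$ minus that of $x_{1,\omega_1}$ is then $\eta\,d^TY+O(\eta^2)<0$. This proves the claim.

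At $A_0$ the basic scores tend to the $|\xi_i|$ and to $|d^TY|/\|d\|$. For small $\eta$ they are all below $1.3\,\ell$.

By dominated convergence, for all sufficiently small nonrandom $\eta$ these strict inequalities hold on a subset of $E$ of probability at least $\mathbf P(E)-1/m$. They do not involve $M$. For fixed $\eta$ and $M$, the score of $z'$ at each $A_t$ tends to that of $z$ as $\delta\to0$. For small $\delta$ the inequalities thus extend to $z'$, at a further cost of at most $1/m$ in probability.

On the resulting event, a run which ends at $S_*$ must pass through $A_m,\dots,A_0$. At $A_0$, however, the best covariate is inactive. Hence

$$\mathbf P(\hat S=S_*)\le\mathbf P(E^c)+2/m\to0.$$

*The margin.* We show that the parameters can also be chosen so that every $S\subsetneq S_*$ admits an active $j\notin S$ with $|u_{S,j}^T\mu|>\sqrt m/2$.

(a) $S$ contains neither $z$ nor $z'$. If some $i$ lies in $I_0$, then $x_{i,+}$ gives the value $m5^i/\sqrt{1+\eta^2}$. Otherwise, by (17), the value for $z$ tends as $\eta\to0$ to

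$$\frac{\kappa\sqrt m}{\sqrt{m+|I_1|}}\ge\frac\kappa{\sqrt2}=(1+o(1))\sqrt{m/\pi}>\frac{\sqrt m}2 .$$

These values do not involve $M$ or $\delta$. Fix $\eta$ small enough for this case and for the path.

(b) $S$ contains both $z$ and $z'$. Its span is generated by $h+v$ and a proper subset of the basic covariates, and does not depend on $\delta$. It does not contain $h=(h+v)-v$, because $v$ involves every basic covariate. So $u_{S,j}^Th\ne0$ for some active $j\notin S$, and $|u_{S,j}^T\mu|\to\infty$ as $M\to\infty$.

(c) $S$ contains exactly one of $z,z'$. Let $x_j$ be the other, and let $S'$ be $S$ with $z'$, if present, replaced by $z$. Then $Q_Sx_j=\pm\delta Q_S(h+v)$. As $\delta\to0$, the vector $u_{S,j}$ tends up to sign to the unit vector $u$ along $h+Q_{S'}v$. Since $h$ is orthogonal to the basic covariates, $u^Th\ne0$. Hence $|u^T\mu|\to\infty$ as $M\to\infty$.

Fix $M$ so that the finitely many quantities in (b) and (c) exceed $\sqrt m$. Then fix $\delta$ small enough for (c) and for the path.

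Finally embed the construction in $\mathbb R^n$ for any $n\ge\max(q,\|\mu\|^2)$. This does not affect the scores, and it gives $\sigma_S^2\le2$. Therefore $\Delta\ge\sqrt{m/8}\ge\sqrt k/5$. Letting $m=m(n)$ tend to infinity slowly enough gives the required sequence. ∎
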